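# How Many Allocations Must a Player Mix? Conflicts with Uniform Battlefields and Equal Linear Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetrization makes a player randomize over all permutations of an allocation. We ask how many allocations she really needs in a conflict with $n$ identical battlefields and $\lfloor cn\rfloor$ resources per player, where $c$ is fixed. If the goal is to win more battlefields than the opponent, the answer changes abruptly at $c=2$. For $c\le2$ and even $n$, two explicit allocations form an exactly optimal strategy. For $c>2$ and fixed $0<\varepsilon<1-2/\lceil c\rceil$, the smallest support of an $\varepsilon$-optimal strategy has size $\Theta(n^{2/3})$. The restriction on $\varepsilon$ is sharp, since for even $n$ the error $1-2/\lceil c\rceil$ is achieved with $\lceil c\rceil$ allocations. For $c>2$ we also show that one symmetrized allocation is $O(n^{-1/2})$-optimal. If the goal is an absolute majority of the battlefields, a support of size independent of $n$ suffices for every fixed $c$ and $\varepsilon>0$.

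## 1 Introduction

A party campaigning in many districts, or a commander defending many positions, has to be unpredictable. Every plan that might be used must also be prepared, so it matters how many plans a good mixed strategy contains. In the Colonel Blotto game the expected payoff depends only on the distributions of the individual assignments, and few plans are enough. For a player who cares only about winning the whole conflict, the dependence between battlefields matters as well.

Kaźmierowski and Dziubiński [11] study two objectives of the latter kind, called *more than opponent* and *majoritarian*. Their method uses symmetrization: a player chooses a sorted allocation and permutes it uniformly at random. This makes the game smaller, but one symmetric strategy typically stands for exponentially many allocations.

In this paper we determine how much of this randomization is necessary when both players have $\lfloor cn\rfloor$ resources and $c$ is fixed. Our main result concerns the more than opponent objective with $c>2$. For every fixed $0<\varepsilon<1-2/\lceil c\rceil$, an $\varepsilon$-optimal strategy requires $\Omega(n^{2/3})$ allocations, and $O(n^{2/3})$ are sufficient. For even $n$, the error $1-2/\lceil c\rceil$ is already achieved with $\lceil c\rceil$ allocations. Thus increasing the support from $\lceil c\rceil$ to $o(n^{2/3})$ brings no asymptotic gain.

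The exponent comes from two competing effects. Against $m$ allocations, the opponent can use linear dependencies between battlefields to amplify an advantage on one battlefield by a factor of order $n/m$. Turning this fractional response into an actual allocation costs an error of order $\sqrt m$. The two quantities meet at $m=n^{2/3}$. Our matching strategy ties most battlefields together in blocks of size about $n^{1/3}$. It hides the weakness of these blocks behind the noise of about $n^{2/3}$ other battlefields.

We also identify three situations in which much less is needed.

- For even $n$ and at most $2n$ resources per player, two allocations are exactly optimal for the more than opponent objective. This covers the family with $n+5$ resources used in the experiments of [11], for every even $n\ge6$.
- For the same objective and $c>2$, one pure strategy of the symmetrized game is $O(n^{-1/2})$-optimal.
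- For the majoritarian objective and any fixed $c$, boundedly many allocations achieve any fixed positive error. The two objectives therefore behave very differently, although they agree whenever no battlefield is tied.

### 1.1 Related literature

Conflicts with multiple battlefields are surveyed in [12]. Hart [9] solved the discrete Colonel Blotto game with equal budgets, using uniform distributions on even and odd integers. We use his distributions throughout, as well as his way of realizing them on pairs of battlefields.

The closest work on support size is by Behnezhad et al. [6]. They give approximation schemes for the best Blotto strategy with a constant number of allocations, both for the expected payoff and for the probability of reaching a threshold. Our question is complementary: how large must the support be before a good strategy exists?

The best previous upper bound we know is the general sampling bound of Althöfer [2] and Lipton and Young [13]. It is logarithmic in the number of the opponent's strategies, which gives $O(n/\varepsilon^2)$ here. We know of no earlier lower bound growing with $n$ for these games with equal budgets.

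Our lower bound uses the barycentric spanners of Awerbuch and Kleinberg [3]. Its rounding step combines a vertex argument in the style of Beck and Fiala [4] with pipage rounding [1]. Our upper bounds use normal approximation [7, 8] and sampling for half-spaces [15]. The hardness of computing best responses, studied in [5, 11], plays no role, since the lower bound is unconditional.

Section 2 gives the model and Section 3 treats the cases with bounded support. Sections 4 and 5 prove the lower and the upper bound. Section 6 concerns the symmetrized game, and Section 7 concludes.

## 2 Model

Each of two players has $D$ resources and chooses an *allocation* from
$$S=\Big\{a\in\mathbb N^n:\ \sum_{i=1}^n a_i=D\Big\},$$
where $\mathbb N$ includes $0$. For allocations $a$ and $b$, let $k_W$ and $k_L$ count the battlefields with $a_i>b_i$ and $a_i<b_i$, respectively. The *margin* of $a$ against $b$ is
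$$M(a,b)=k_W-k_L=\sum_{i=1}^n\operatorname{sign}(a_i-b_i).$$
The more than opponent and majoritarian payoffs are
$$\pi_{\rm mto}(a,b)=\operatorname{sign}M(a,b),\qquad \pi_{\rm maj}(a,b)=[k_W>n/2]-[k_L>n/2],$$
where $[\cdot]$ is the indicator of a condition. Both games are symmetric and zero-sum, so both have value $0$.

**Definition 1 (Support size).** Let $f\in\{\mathrm{mto},\mathrm{maj}\}$. A mixed strategy $\xi$ is *$\varepsilon$-optimal* for $\pi_f$ if $\mathbb E_{a\sim\xi}\,\pi_f(a,b)\ge-\varepsilon$ for all $b\in S$. We write $m_f(n,D,\varepsilon)$ for the smallest size of the support of such a strategy.

A pair of $0$-optimal strategies is a Nash equilibrium. As in [11], the *symmetric strategy* $\sigma(a)$ plays a uniformly random permutation of $a$.

**Observation 1.** Both payoffs are non-decreasing in a player's own assignments. Our constructions may therefore use vectors with sum below $D$. Completing them by a fixed rule neither lowers a payoff nor enlarges a support.

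Unless stated otherwise, $D=\lfloor cn\rfloor$ for a fixed real $c>0$. Constants in asymptotic notation may depend on $c$. "Large $n$" means larger than a threshold depending on the fixed parameters of the statement.

## 3 Strategies with bounded support

For $K\ge1$ let $U_K=\{-(K-1),-(K-3),\dots,K-1\}$. This set has $K$ elements and is symmetric about $0$. The following identity underlies Hart's solution [9].

**Lemma 1.** *For all integers $z$ and $y$,*
$$\sum_{u\in U_K}\operatorname{sign}(z+u-y)=\max\{-K,\min\{K,z-y\}\}.$$
*In particular, the sum is at least $z-y$ when $z\le K$ and $y\ge0$.*

*Proof.* Put $d=z-y$. The sum vanishes at $d=0$. When $d$ is replaced by $d+1$, it increases by $|U_K\cap\{-d,-d-1\}|$. This number is $1$ for $-K\le d<K$ and $0$ otherwise. ∎

**Proposition 1.** *Let $n$ be even, let $D\ge1$ be arbitrary, and put $K=\lceil D/n\rceil$. There is a strategy with $K$ allocations that is $\max\{0,1-2/K\}$-optimal for $\pi_{\rm mto}$. In particular, if $D\le2n$, there is an exactly optimal strategy with at most two allocations.*

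*Proof.* Choose $z\in\{K-1,K\}^n$ with sum $D$ and $e\in\{-1,1\}^n$ with sum $0$. Play $z+ue$ with $u$ uniform on $U_K$. By Lemma 1, every $b\in S$ satisfies
$$\sum_{u\in U_K}M(z+ue,b)\ge\sum_i(z_i-b_i)=0.$$
Hence either all $K$ margins are zero or at least one is positive. The expected payoff is $0$ in the first case and at least $(2-K)/K$ in the second. ∎

**Example 1.** Take $n=20$ and $D=25$, an instance on which speed-ups are reported in [11]. With exponents denoting repetition, an optimal strategy for $\pi_{\rm mto}$ is to toss a fair coin between
$$(3^5,\,2^5,\,0^{10})\qquad\text{and}\qquad(1^5,\,0^5,\,2^{10}).$$
No permutation of the battlefields is needed.

In the majoritarian game it is enough to deny the opponent a majority, and ties make this easy.

**Proposition 2.** *For fixed $c>0$ and $\varepsilon\in(0,1)$, the number $m_{\rm maj}(n,\lfloor cn\rfloor,\varepsilon)$ is bounded independently of $n$.*

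*Proof.* Let $J=\lfloor2c\rfloor$, $\gamma=\frac12-\frac c{J+1}>0$ and $d=\lceil2\gamma^{-2}\ln(1/\varepsilon)\rceil$. It suffices to consider large $n$.

Form $d$ blocks of $2\lfloor n/(2d)\rfloor$ battlefields each, and assign $0$ to the fewer than $2d$ remaining battlefields. Independently for each block, draw $u$ uniformly from $\{0,\dots,J\}$. Assign $u$ to every battlefield in one half of the block and $J-u$ to every battlefield in the other half. The total is an integer not exceeding $cn$, and there are at most $(J+1)^d$ outcomes.

Against $b$, a battlefield $i$ in a block is lost with probability at most $b_i/(J+1)$. Therefore
$$\mathbb E\,k_L\le\frac D{J+1}+2d\le\frac n2-\frac{\gamma n}2.$$
The numbers of losses in the blocks are independent and lie in $[0,n/d]$. Hoeffding's inequality gives $\Pr(k_L>n/2)\le e^{-\gamma^2d/2}\le\varepsilon$. ∎

## 4 Lower bound on the support size

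We now show that, for $c>2$, a substantial improvement on Proposition 1 requires many allocations.

**Proposition 3.** *Fix $c>2$ and $\delta>0$, and let $K=\lceil c\rceil$. There is $\kappa>0$ such that the following holds for large $n$. For every mixed strategy $\xi$ with at most $\kappa n^{2/3}$ allocations in its support, some $b\in S$ satisfies*
$$\Pr_{a\sim\xi}\big(M(b,a)>0\big)\ge1-\frac1K-\delta.$$

Throughout this section, $a$ is drawn from a strategy $\xi$ whose support has size $m$. Functions of $a$ form an $m$-dimensional Euclidean space with $\|h\|^2=\mathbb E\,h(a)^2$.

### 4.1 Fractional responses

Define
$$Y_o=\{1,3,\dots,2K-1\},\qquad Y_e=\begin{cases}\{0,2,\dots,2K-2\}&\text{if }c<K,\\ \{0,2,\dots,2K\}&\text{if }c=K.\end{cases}$$
Their union is an interval $Y=\{0,\dots,T\}$. For $q\in\mathbb R^Y$ and $x\in\mathbb N$, put
$$G_q(x)=\sum_{y\in Y}q(y)\operatorname{sign}(y-x).$$

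A *fractional response* is a tuple $\mathbf q=(q_1,\dots,q_n)$ of probability distributions on $Y$ whose means add up to $D$. Its margin is the function
$$h_{\mathbf q}(a)=\sum_iG_{q_i}(a_i).$$

Let $q^*$ mix the uniform distributions on $Y_o$ and $Y_e$ with weights $\alpha$ and $1-\alpha$. We take $\alpha=D/n-(K-1)$ if $c<K$, and $\alpha=1/2$ if $c=K$. In both cases $q^*$ has mean $D/n$. There are constants $\beta,\eta>0$, depending only on $c$, such that for large $n$
$$q^*(y)\ge\eta\quad(y\in Y),\qquad G_{q^*}(x)\ge\beta\,(D/n-x)+\eta\,[x>T]\quad(x\in\mathbb N).\tag{1}$$

The first inequality holds because $\alpha$ stays away from $0$ and $1$. For the second, Lemma 1 shows that the uniform distribution $q$ on $Y'\in\{Y_o,Y_e\}$, with mean $z$, satisfies $G_q(x)\ge(z-x)/|Y'|$. For $x>T$ there is a surplus of at least $1/K$. It occurs for $Y'=Y_e$ if $c<K$, and for $Y'=Y_o$ if $c=K$.

Summing (1) over the battlefields, we see that the margin $h_0$ of $(q^*,\dots,q^*)$ satisfies
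$$h_0(a)\ge\eta\,|\{i:a_i>T\}|\ge0.\tag{2}$$

The next lemma provides perturbations that cost no resources and gain against all but two assignments in $Y$.

**Lemma 2.** *For any $x_o\in Y_o$ and $x_e\in Y_e$, there is $p\in\mathbb R^Y$ with $\sum_yp(y)=\sum_yy\,p(y)=0$ and*
$$G_p(x)=\begin{cases}1-|Y_o|&\text{if }x=x_o,\\ 1-|Y_e|&\text{if }x=x_e,\\ 1&\text{if }x\in Y\setminus\{x_o,x_e\},\\ 0&\text{if }x>T.\end{cases}$$

*Proof.* The vectors $p$ satisfying the two equations form a space $P$ of dimension $|Y|-2$. For $p\in P$, the function $G_p$ vanishes above $T$. By Lemma 1, both $\sum_{x\in Y_o}\operatorname{sign}(y-x)$ and $\sum_{x\in Y_e}\operatorname{sign}(y-x)$ are affine functions of $y\in Y$. Hence $G_p$ sums to zero over $Y_o$ and over $Y_e$.

The functions that vanish above $T$ and have these two zero sums also form a space of dimension $|Y|-2$. This space contains the required function. It remains to check that $p\mapsto G_p$ is injective. With $p(T+1)=0$, we have
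$$G_p(x)-G_p(x+1)=p(x)+p(x+1)\qquad(x\in Y).$$
Thus $G_p=0$ forces $p(T)=0$, then $p(T-1)=0$, and so on. ∎

There are finitely many pairs $(x_o,x_e)$. The entries of all these vectors $p$ are therefore bounded in absolute value by a constant $C_1$ depending only on $c$.

### 4.2 Amplification and rounding

A perturbation on one battlefield changes the margin only by a constant. When $m$ is small, the other battlefields can imitate it many times over.

**Lemma 3.** *Let $v_1,\dots,v_n\in\mathbb R^m$ and $k=\lfloor n/(2m)\rfloor$. There is a set $I$ of at least $n/2$ indices such that, for each $j\in I$, we can write $kv_j=\sum_it_iv_i$ with all $|t_i|\le1$.*

*Proof.* Among the vectors, choose a basis of their span with the largest volume. By Cramer's rule, each vector is a combination of this basis with coefficients in $[-1,1]$. Remove the indices of the basis and repeat with the remaining vectors, $k$ times in total.

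At most $km\le n/2$ indices are removed. Each remaining vector has a representation in each of the $k$ disjoint bases. Adding these representations proves the claim. ∎

**Lemma 4.** *For every fractional response $\mathbf q$ there is $b\in Y^n$ with $\sum_ib_i\le D$ and $\|M(b,\cdot)-h_{\mathbf q}\|\le4\sqrt m$.*

*Proof.* The fractional responses $\mathbf q'$ with $h_{\mathbf q'}=h_{\mathbf q}$ form a non-empty polytope, defined by non-negativity and $n+m+1$ equations. A vertex has at most $n+m+1$ non-zero coordinates. At a vertex, therefore, at most $m+1$ of the distributions $q_i'$ are not point masses. We start from such a vertex.

Let $w_{iy}(a)=\operatorname{sign}(y-a_i)$, and define
$$V_i(q)=\sum_yq(y)\|w_{iy}\|^2-\Big\|\sum_yq(y)w_{iy}\Big\|^2,\qquad \Psi(\mathbf q')=\|h_{\mathbf q'}-h_{\mathbf q}\|^2+2\sum_iV_i(q_i').$$
On probability distributions, $V_i$ takes values in $[0,1]$, and it vanishes on point masses. Initially, then, $\Psi\le2(m+1)$.

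Suppose that two distributions $q_i'$ and $q_j'$ are not point masses. In each of them, move mass between two points of its support, at rates that keep the sum of the means fixed. This defines a segment of fractional responses with the current one in its interior. Let $d_i$ and $d_j$ be the rates of change of the two contributions to $h_{\mathbf q'}$. Along the segment, $\Psi$ is a polynomial of degree at most two, with quadratic coefficient
$$\|d_i+d_j\|^2-2\|d_i\|^2-2\|d_j\|^2\le0.$$
We can thus move to an endpoint without increasing $\Psi$. This reduces the number of non-zero coordinates.

Eventually at most one distribution is not a point mass, and $\|h_{\mathbf q'}-h_{\mathbf q}\|\le\sqrt{2(m+1)}$. Replace that distribution by the smallest point of its support. The total assignment does not increase, and the margin changes by at most $2$ at each $a$. Finally, $\sqrt{2(m+1)}+2\le4\sqrt m$. ∎

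### 4.3 Constructing the response

*Proof of Proposition 3.* For each battlefield $i$, apply Lemma 2 to a least likely value of $a_i$ in $Y_o$ and a least likely value of $a_i$ in $Y_e$. Call the resulting vector $p_i$, and put $v_i(a)=G_{p_i}(a_i)$. The sets $Y_o$ and $Y_e$ are disjoint and have at least $K$ elements each, so
$$\Pr(v_i<0)\le1/K.\tag{3}$$

Apply Lemma 3 to $v_1,\dots,v_n$, and set $\lambda=4\sqrt{2m/\delta}$. If $m\le\kappa n^{2/3}$ and $n$ is large, then $k\ge n/(4m)$. For a sufficiently small $\kappa$ it follows that
$$\lambda/k\le16\sqrt{2/\delta}\;\kappa^{3/2}\le\eta/C_1.\tag{4}$$

Let $B_i$ be the event that $a_i>T$ and $h_0(a)<\lambda$. By (2), $\sum_i\Pr(B_i)\le\lambda/\eta$. Hence, for large $n$, some $j\in I$ satisfies
$$\Pr(B_j)\le\frac{2\lambda}{\eta n}\le\frac\delta2.\tag{5}$$

Write $kv_j=\sum_it_iv_i$ with $|t_i|\le1$, and define $q_i=q^*+(\lambda/k)\,t_ip_i$. By (1) and (4), each $q_i$ is non-negative. It has the same total mass and mean as $q^*$. So $\mathbf q$ is a fractional response, and
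$$h_{\mathbf q}=h_0+\lambda v_j.$$

Suppose that $v_j(a)\ge0$ and that $B_j$ does not occur. If $a_j\le T$, then $v_j(a)=1$ and $h_0(a)\ge0$. If $a_j>T$, then $v_j(a)=0$ and $h_0(a)\ge\lambda$. In both cases $h_{\mathbf q}(a)\ge\lambda$. By (3) and (5),
$$\Pr(h_{\mathbf q}\ge\lambda)\ge1-\frac1K-\frac\delta2.$$

Take $b$ from Lemma 4. By Markov's inequality,
$$\Pr\big(|M(b,a)-h_{\mathbf q}(a)|\ge\lambda\big)\le\frac{16m}{\lambda^2}=\frac\delta2.$$
Hence $M(b,a)>0$ with probability at least $1-1/K-\delta$. Completing $b$ to an element of $S$ preserves this. ∎

## 5 Matching upper bound

We first construct a near-optimal strategy with a large support, whose margins depend on only $O(n^{2/3})$ variables with boundedly many values. We then sample from it.

### 5.1 Probabilistic tools

Let $\Phi$ be the standard normal distribution function and let $\rho>0$. Call a random variable $X$ with mean $\mu$ and variance $\tau^2$ *$\rho$-regular* if $\tau=0$ or
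$$\sup_t\big|\Pr(X-\mu\le t)-\Phi(t/\tau)\big|\le\rho/\tau.$$
We use two published results.

- **Berry–Esseen theorem** [8]. For a sum $X=\sum_iX_i$ of independent variables, the supremum above is at most $\tau^{-3}\sum_i\mathbb E|X_i-\mathbb EX_i|^3$. In particular, $X$ is $\rho$-regular if every $X_i$ is always within $\rho$ of its mean.
- **Sampling for half-spaces** [15]. For every finitely supported distribution on $\mathbb R^d$ and every $\varepsilon\in(0,1)$, there is a multiset of $O(d/\varepsilon^2)$ points of its support that approximates the probability of every open half-space to within $\varepsilon$. The implied constant is absolute.

**Lemma 5.** *Let $X$ be $\rho$-regular, with mean $\mu$ and variance $\tau^2$.*

*(a) If $\tau>0$ and $t\ge0$, then $\Pr(X\le\mu+t)\le\frac12+(t+\rho)/\tau$.*

*(b) $\Pr(X\le\mu-3\rho)\le\frac12$.*

*Proof.* Part (a) follows from $\Phi(x)\le\frac12+x$ for $x\ge0$. For (b), if $\tau\le3\rho$, Cantelli's inequality gives the bound $\tau^2/(\tau^2+9\rho^2)\le\frac12$. Otherwise apply regularity together with $\Phi(-x)\le\frac12-\frac x3$, which holds on $[0,1]$, at $x=3\rho/\tau$. ∎

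A player is thus protected either by a large variance or by a small advantage in the mean. Our construction forces the opponent to concede one of the two.

### 5.2 Blocks and quartets

Fix $c>2$, and put $R=\lfloor c\rfloor\ge2$ and $Q=R+1$. Let $r\ge2$ and $N$ be integers, let $\ell=28Qr$, and assume that
$$\ell\le N\le n/4,\qquad D+\ell\le Qn.\tag{6}$$
Since $D\ge Rn$, we can choose $z\in\{R,R+1\}^n$ with sum $D+\ell$.

Partition the battlefields into *parts* of three kinds:

- $N$ *quartets*, each consisting of four battlefields in a fixed order;
- at most $n/(2r)+1$ *blocks*, each of even size at most $2r$;
- at most one single battlefield.

We generate a random allocation in two steps.

1. Draw an offset vector $s$, independently for each part. On a block, $s$ equals $u$ on one fixed half and $-u$ on the other, with $u$ uniform on $U_Q$. On a quartet, $s$ is a uniformly random permutation of $(u,-u,v,-v)$, with $u$ and $v$ independent and uniform on $U_Q$. On the single battlefield, $s$ is $0$. Put $x=z+s$.
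2. Independently, choose a uniformly random set of $\ell$ quartets. *Lower* each of them by replacing its offsets with $(R-1,-R,R,-R)$. Call the resulting vector $a$.

The vector $x$ has sum $D+\ell$, and each lowering saves one resource. All entries are non-negative, so $a\in S$.

Fix $b\in S$. Call a quartet *quiet* if its contribution to $M(x,b)$ is constant, and *loud* otherwise. Only finitely many distributions can occur as the contribution of a quartet. A loud quartet therefore has variance at least some $\gamma>0$ depending only on $c$.

**Lemma 6.** *Lowering a quiet quartet does not change its contribution to the margin against $b$.*

*Proof.* Number its battlefields $1,\dots,4$, and let $g_i(s)=\operatorname{sign}(z_i+s-b_i)$. For $i\ne j$, the offsets $(u,-u)$ on $i$ and $j$ can vary while the other two stay fixed. Hence $g_i(u)+g_j(-u)$ is constant on $U_Q$. Put
$$\Delta_i^+=g_i(R)-g_i(R-2),\qquad\Delta_i^-=g_i(-R+2)-g_i(-R).$$
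Comparing $u=R$ with $u=R-2$ gives $\Delta_i^+=\Delta_j^-$ for all $i\ne j$. Therefore
$$\Delta_1^+=\Delta_2^-=\Delta_3^+=\Delta_1^-.$$

Suppose that $g_1(R-1)\ne g_1(R)$. Then $b_1-z_1\in\{R-1,R\}$, so $\Delta_1^+>0$. On the other hand, $R\ge2$ gives $-R+2<R-1$, so $\Delta_1^-=0$. This is a contradiction.

Thus the offsets $(R-1,-R,R,-R)$ contribute as much as $(R,-R,R,-R)$. The latter is a possible outcome of Step 1, which proves the claim. ∎

**Lemma 7.** *The distribution of $a$ is $C_2\,(r/\sqrt N+1/r)$-optimal for $\pi_{\rm mto}$, where $C_2$ depends only on $c$.*

*Proof.* Fix $b\in S$, and let $X=M(x,b)$ have mean $\mu$ and variance $\tau^2$. The parts contribute independently, and each contribution is within $4r$ of its mean. So $X$ is $4r$-regular.

Every offset in a block or a quartet is uniform on $U_Q$. By Lemma 1, such a battlefield contributes at least $(z_i-b_i)/Q$ to $\mu$. The single battlefield contributes at least $-1\ge(z_i-b_i)/Q-2$. Hence
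$$\mu\ge\ell/Q-2\ge27r.$$

Let $\theta$ be the fraction of quartets that are loud, and let $H$ be the number of loud quartets that are lowered. By Lemma 6,
$$M(a,b)\ge X-8H.$$

*Case 1: $\theta\ge1/(32Q)$.* Then $\tau^2\ge\gamma N/(32Q)$. Since $H\le\ell$ and $\mu\ge0$, Lemma 5(a) gives
$$\Pr\big(M(a,b)\le0\big)\le\Pr(X\le\mu+8\ell)\le\frac12+\frac{8\ell+4r}\tau=\frac12+O\Big(\frac r{\sqrt N}\Big).$$

*Case 2: $\theta<1/(32Q)$.* The variable $H$ is hypergeometric, so $\operatorname{Var}H\le\mathbb EH=\theta\ell\le7r/8$. By Chebyshev's inequality, $\Pr(8H>15r)\le1/r$. By Lemma 5(b), $\Pr(X\le\mu-12r)\le\frac12$. Outside these two events,
$$M(a,b)>27r-12r-15r=0.$$
So $\Pr(M(a,b)\le0)\le\frac12+\frac1r$.

In both cases the claim follows from $\mathbb E\,\pi_{\rm mto}(a,b)\ge1-2\Pr(M(a,b)\le0)$. ∎

### 5.3 Reducing the support

**Proposition 4.** *Fix $c>2$ and $\varepsilon\in(0,1)$. For large $n$,*
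$$m_{\rm mto}(n,\lfloor cn\rfloor,\varepsilon)\le C_3\,\varepsilon^{-8/3}n^{2/3},$$
*where $C_3$ depends only on $c$.*

*Proof.* Take $r=\lceil(\varepsilon^2n)^{1/3}\rceil$ and $N=\lceil(4C_2r/\varepsilon)^2\rceil$. For large $n$, condition (6) holds and $C_2/r\le\varepsilon/4$. By Lemma 7, the distribution of $a$ is $\varepsilon/2$-optimal.

There are at most $N+n/(2r)+2=O((n/\varepsilon)^{2/3})$ parts. The restriction of $a$ to any part takes at most $Q^4+1$ values. Let $\psi(a)\in\{0,1\}^d$ list the indicators of these values for all parts, so that $d=O((n/\varepsilon)^{2/3})$.

For each $b$, the margin $M(a,b)$ is a linear function of $\psi(a)$. The events $M(a,b)>0$ and $M(a,b)<0$ therefore correspond to open half-spaces in $\mathbb R^d$. Some multiset of $O(d/\varepsilon^2)$ allocations approximates the probabilities of all these events to within $\varepsilon/4$. The uniform distribution on this multiset is $\varepsilon$-optimal. ∎

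Combining the bounds gives our main result.

**Theorem 1.** *Fix $c>2$ and let $K=\lceil c\rceil$. For every fixed $\varepsilon$ with $0<\varepsilon<1-2/K$,*
$$m_{\rm mto}(n,\lfloor cn\rfloor,\varepsilon)=\Theta(n^{2/3})\qquad(n\to\infty),$$
*with constants depending on $c$ and $\varepsilon$. For $\varepsilon\ge1-2/K$ and even $n$, this number is at most $K$.*

*Proof.* The upper bound is Proposition 4. For the lower bound, choose $\delta>0$ with $1-2/K-2\delta>\varepsilon$. Against any strategy with at most $\kappa n^{2/3}$ allocations, the response from Proposition 3 earns at least $1-2/K-2\delta$. Such a strategy is not $\varepsilon$-optimal. The last statement follows from Proposition 1, since $\lceil D/n\rceil\le K$. ∎

The double oracle algorithm [14] adds at most one allocation per player in each iteration. For $c>2$ and $0<\varepsilon<1-2/K$, it therefore needs $\Omega(n^{2/3})$ iterations to find an $\varepsilon$-optimal strategy of the unsymmetrized game. This holds for every starting allocation and every choice of best responses.

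## 6 Symmetrized model

No such lower bound holds for the number of symmetric strategies in the support.

**Proposition 5.** *Fix $c>2$. For large $n$ there is $a\in S$ such that $\sigma(a)$ is $O(n^{-1/2})$-optimal for $\pi_{\rm mto}$.*

*Proof.* For vectors $a$ and $b$, let $A_{ij}=\operatorname{sign}(a_i-b_j)$ be their clash matrix [11]. The margin of $\sigma(a)$ against $b$ is $X=\sum_jA_{p(j)j}$, where $p$ is a uniformly random permutation. Let $\tilde A$ be obtained from $A$ by subtracting the row and column means and adding the overall mean. By Hoeffding's formula [10], the variance of $X$ is
$$\tau^2=\frac1{n-1}\sum_{i,j}\tilde A_{ij}^2=\frac1{4n^2(n-1)}\sum_{i,i',j,j'}\big(A_{ij}-A_{i'j}-A_{ij'}+A_{i'j'}\big)^2.\tag{7}$$
For $\tau>0$, Bolthausen's theorem [7] bounds the supremum in the definition of regularity by an absolute constant times $\sum_{i,j}|\tilde A_{ij}|^3/(n\tau^3)$. Since $|\tilde A_{ij}|\le4$, the margin is $\rho$-regular for an absolute constant $\rho$.

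Keep $R=\lfloor c\rfloor$ and $Q=R+1$, and now set
$$\ell=\lceil2Q(3\rho+Q+1)\rceil,\qquad k=\lfloor n/Q\rfloor,\qquad k_o=\lfloor(D+\ell)/Q\rfloor-kR.$$
Then $k_o\ge0$ and $k-k_o=(Q-c)n/Q+O(1)=\Omega(n)$.

Let $x$ consist of $k_o$ copies of $(1,3,\dots,2R+1)$, followed by $k-k_o$ copies of $(0,2,\dots,2R)$ and $n-kQ$ zeros. Its sum is $Q\lfloor(D+\ell)/Q\rfloor$. Obtain $a$ from $x$ by changing $\ell$ entries equal to $2R$ into $2R-1$. The sum of $a$ is at most $D$, which suffices by Observation 1.

Fix $b\in S$, and let $\theta$ be the fraction of its entries that lie in $\{2R-1,2R\}$. Applying Lemma 1 to each copy, we get for every $y\ge0$
$$\sum_i\operatorname{sign}(x_i-y)\ge\frac1Q\sum_i(x_i-y)-Q.$$
Average this over the entries $y$ of $b$. Each changed entry lowers the mean margin by exactly $\theta$, so
$$\mathbb EX\ge\ell\,(1/Q-\theta)-Q-1.\tag{8}$$

If $\theta\le1/(2Q)$, then $\mathbb EX\ge3\rho$, and Lemma 5(b) gives $\Pr(X\le0)\le\frac12$.

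Suppose that $\theta>1/(2Q)$. Then $\Omega(n)$ indices $j$ have $b_j\ge2R-1$. By the budget constraint, at least $(1-c/Q)n$ indices $j'$ have $b_{j'}\le R\le2R-2$. There are also $\Omega(n)$ indices $i$ with $a_i=2R-2$ and $\Omega(n)$ indices $i'$ with $a_{i'}=0$. Every such quadruple satisfies $A_{ij}=A_{i'j}=-1$ and $A_{ij'}>A_{i'j'}$. By (7), $\tau^2=\Omega(n)$. By (8), $\mathbb EX\ge-O(1)$. Lemma 5(a) now gives $\Pr(X\le0)\le\frac12+O(n^{-1/2})$.

In both cases the expected payoff is at least $-O(n^{-1/2})$, uniformly in $b$. ∎

## 7 Conclusions

We determined the order of the support needed for near-optimal play in the more than opponent game with equal budgets $\lfloor cn\rfloor$, for every fixed $c>2$. Any fixed positive error below $1-2/\lceil c\rceil$ requires $\Theta(n^{2/3})$ allocations, while one symmetric strategy is enough for large $n$. For $c\le2$ and even $n$, two allocations solve the game exactly. In the majoritarian game, a bounded support achieves any fixed positive error.

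Our results do not determine the support size of exactly optimal strategies for $c>2$. For the more than opponent game, they also leave open the case of odd $n$ with $c\le2$. Unequal budgets and budgets growing faster than $n$ remain open for both objectives.

## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8, 2004.

[2] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199, 1994.

[3] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

[4] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.

[5] S. Behnezhad, A. Blum, M. Derakhshan, M. Hajiaghayi, M. Mahdian, C. Papadimitriou, R. Rivest, S. Seddighin and P. Stark. From battlefields to elections: winning strategies of Blotto and auditing games. *SODA*, 2018.

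[6] S. Behnezhad, A. Blum, M. Derakhshan, M. Hajiaghayi, C. Papadimitriou and S. Seddighin. Optimal strategies of Blotto games: beyond convexity. *EC*, 2019. arXiv:1901.04153.

[7] E. Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 66, 1984.

[8] C.-G. Esseen. On the Liapounoff limit of error in the theory of probability. *Arkiv för Matematik, Astronomi och Fysik* 28A, 1942. For a constant below $1$, see P. van Beek, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 23, 1972.

[9] S. Hart. Discrete Colonel Blotto and General Lotto games. *International Journal of Game Theory* 36, 2008.

[10] W. Hoeffding. A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22, 1951.

[11] S. Kaźmierowski and M. Dziubiński. Efficient method for finding optimal strategies in chopstick auctions with uniform objects values. *AAMAS*, 2024. arXiv:2403.16799.

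[12] D. Kovenock and B. Roberson. Conflicts with multiple battlefields. In *The Oxford Handbook of the Economics of Peace and Conflict*, 2012.

[13] R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

[14] H. B. McMahan, G. Gordon and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.

[15] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability* 22, 1994.
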